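# Inferring the origin of an epidemic can require correlations of almost linear order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to locate the origin of an epidemic is to replace the likelihood of a snapshot by a product of one-node marginals. We ask how far this can be improved by adding $k$-node correlations. For the susceptible-infected-recovered model with any uniform transmission probability $0<\lambda<1$, any uniform recovery probability, and any $\varepsilon>0$, we construct networks with $N$ nodes and degrees $O(\log^2N)$ with the following property. One complete snapshot, taken at a suitable known time, identifies a uniformly random origin with probability tending to one. Yet every approximation of order at most $N^{1-\varepsilon}$ that does not depend on node labels is asymptotically no better than a random guess. The exponent is optimal. For scores tailored to the labelled network we prove failure up to order $N^{1/2-\varepsilon}$. We also show that each additional order is decisive on some network. A weaker separation holds with bounded degrees when there is no recovery.

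## I. Introduction

The patient-zero problem asks for the node at which an epidemic started, given the contact network and the states of the nodes at one later time. The first estimators were centrality measures of the infected subgraph [1,2]. The Bayes-optimal estimator ranks the nodes by the likelihood of the snapshot, but this likelihood is a sum over all epidemic histories and is approximated in practice.

Lokhov, Mézard, Ohta and Zdeborová [3] approximated it by a product of one-node marginals, computed by dynamic message passing (DMP). They identified two sources of error: the effect of loops on the marginals, and the product form itself. They reported that two-point correlations did not help in their experiments, and asked for better approximations of the likelihood on general graphs.

Later methods include belief propagation conditioned on the snapshot [4], simulation of the epidemic [5], and graph neural networks [6]. The product form is still used with simulated marginals [7]. Limits on inference have been studied in [5,6,8], and [9] is a recent review. Those limits concern snapshots that contain too little information. We know of no earlier bound on the order of correlations needed when the snapshot does determine the origin.

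In this paper we show that this order can be $N^{1-\varepsilon}$, while order $N$ always suffices. The bound holds for every score that is a sum of terms of that order and does not depend on node labels, even if it uses exact marginals. The networks are specially constructed and have degrees $O(\log^2N)$. The rest of the setting is the usual one: edges are undirected, rates are uniform, every node is observed, and the origin is uniformly random.

The closest earlier results concern broadcasting on trees. Mossel [10] used secret sharing to design channels whose root can be reconstructed although low-order statistics of the leaves are uninformative. Koehler and Mossel [11] gave tree models in which reconstruction is easy but polynomials of degree $N^c$ fail, for some $c>0$. Distributions with equal low-order marginals are also studied under the name of bounded indistinguishability [12].

We borrow three devices: recursive splitting of a secret bit [13], the parity gadget of Cai, Fürer and Immerman [14], and von Neumann's bundles of unreliable wires [15]. In the tree models one chooses the channel and hides the interior nodes. Here the dynamics is prescribed and nothing is hidden. The main step is to make the epidemic perform the splitting and then erase the intermediate results.

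## II. SIR model and approximations of the likelihood

### A. Spreading model

Let $G=(V,E)$ be a connected undirected graph with $N$ nodes. Each node is susceptible ($S$), infected ($I$) or recovered ($R$). At time $0$ only a uniformly random node $i_0$ is infected. In each time step, every infected node infects each susceptible neighbour with probability $\lambda$ and then recovers with probability $\mu$, all independently. We observe the states $q=(q_v)_{v\in V}$ at a known time $t_0$.

For adjacent nodes $u,v$, let $\omega_{uv}=1$ if the first attempt of $u$ on $v$ would succeed. These variables are independent Bernoulli($\lambda$) and are independent of the infectious periods.

### B. Energies of finite order

An *energy of order $k$* is a function

$$E(v,q)=\sum_{U\subseteq V,\ |U|\le k}f_U(v,q_U),\qquad f_U\in\mathbb R\cup\{+\infty\}.\tag{1}$$

The terms may depend in any way on $G,\lambda,\mu,t_0$. Nodes are sorted by increasing energy, with ties broken uniformly at random. The *rank* of the origin is the number of nodes placed before it. A random ordering has mean rank $(N-1)/2$.

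An automorphism $\varphi$ of $G$ acts on snapshots by $(\varphi q)_{\varphi v}=q_v$. We call the energy *invariant* if

$$f_{\varphi U}\big(\varphi v,(\varphi q)_{\varphi U}\big)=f_U(v,q_U)$$

for every $\varphi$. This holds whenever the terms are computed without reference to node labels.

The DMP energy $-\sum_j\log P^{j}_{q_j}(t,v)$ of [3] is invariant and has order one, for every assumed time $t$. Systematic corrections to the product form come from the cluster expansion

$$E_k(v,q)=\sum_{|U|\le k}\psi_U,\qquad \psi_U=-\sum_{W\subseteq U}(-1)^{|U\setminus W|}\log P(q_W\mid i_0=v),\tag{2}$$

where $\psi_U=+\infty$ if $P(q_U\mid i_0=v)=0$. Each $E_k$ is invariant. The energy $E_1$ is the product approximation with exact marginals, and $E_2$ adds all two-point correlations. By Möbius inversion $E_N=-\log P(q\mid i_0=v)$, which gives the Bayes-optimal ranking.

### C. Results

Throughout, $\lambda\in(0,1)$, $\mu\in[0,1]$ and $\varepsilon\in(0,1/2)$ are fixed, and asymptotics refer to $N\to\infty$.

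**Theorem 1.** *There are arbitrarily large networks with maximum degree $O(\log^2N)$, and times $t_0=O(\log N)$, with the following properties. They involve a set $C$ of $(1-o(1))N$ nodes and a set $\Omega$ of snapshots of probability $1-o(1)$.*

1. *An algorithm that is given the layout of the network finds $i_0$ from the snapshot in time $O(N)$, with probability $1-o(1)$.*
2. *If $|U|\le N^{1-\varepsilon}$, the law of $q_U$ given $\Omega$ and $i_0=x$ is the same for all $x\in C$.*
3. *For $q\in\Omega$, every invariant energy of order at most $N^{1-\varepsilon}$ is constant on $C$. Its mean rank is therefore at least $(1/2-o(1))N$.*
4. *Every real-valued energy of order at most $N^{1/2-\varepsilon}$, invariant or not, has mean rank at least $(1/2-o(1))N$.*

By part 1, the invariant energy $E_N$ succeeds on these networks. The exponent in part 3 is thus optimal.

**Theorem 2.** *For each fixed $k\ge1$ there are arbitrarily large networks with maximum degree $O(\log^{k+2}N)$, and times $t_0=O(\log N)$, on which every invariant energy of order $k$ has mean rank at least $(1/2-o(1))N$, while $E_{k+1}$ has mean rank $o(N)$.*

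For $k=1$, this shows that two-point correlations can turn a random guess into a vanishing normalized rank.

**Theorem 3.** *Let $\mu=0$. There are arbitrarily large networks with maximum degree bounded in terms of $\lambda$ and $\varepsilon$, and times $t_0=O(\log^3N)$, on which the following holds with probability $1-o(1)$. An algorithm that is given the layout outputs, in time $O(N)$, a list of $O(\log^4N)$ nodes containing $i_0$. Every invariant energy of order at most $N^{1-\varepsilon}$ ties $i_0$ with at least a constant times $N/\log^4N$ other nodes.*

Theorems 1 and 2 are proved in Sections III and IV, and Theorem 3 in the Appendix.

## III. A family of contact networks

### A. Construction

Almost every node will be named by a binary word. The front of the epidemic reads each bit of the origin's name and splits it into $r$ random bits with that sum modulo two. It repeats this $d$ times, with redundancy. Slower infections then cover the nodes where the splitting took place.

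Fix $r\ge2$ and let $L\to\infty$. Let $h$ be the least integer with $\lambda^h\le2^{-r}$, and put

$$a=\lceil2\log_2L\rceil,\qquad w=\lceil5L/\lambda^2\rceil,\qquad \tau=(h+8)L+2+m.$$

Here $m=\lceil2L/\mu\rceil$ if $\mu>0$, and $m=0$ if $\mu=0$. The integers $K$, $K_0$ and $d\le L$ are chosen below. For a binary vector $z$, we write $|z|$ for the sum of its entries modulo two.

The network consists of *elements*. Each is either a single node or a *bag* of $w$ numbered nodes. To *join* two elements is to add all edges between them. Each element has a *level*.

**Candidates.** There is a single node at level $0$ for each $x\in\mathbb F_2^L$. These nodes form $C$.

**Routing bags.** For each interval $J\subseteq\{1,\dots,L\}$ of length $j$, with $1\le j\le L-a$, and each $y\in\mathbb F_2^J$, there is a bag $(J,y)$ at level $L-a+1-j$. Join $x$ to $(J,x_J)$ when $J$ has length $L-a$. Join $(J,y)$ to $(J',y_{J'})$ when $J'\subset J$ is shorter by one.

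**Registers.** A *register* $\alpha$ is a pair of bags $(\alpha,0),(\alpha,1)$, called its *rails*. The registers of depth $0$ are $\ell=1,\dots,L$, with rails $(\{\ell\},0)$ and $(\{\ell\},1)$. A register $\alpha$ of depth less than $d$ has $K$ *groups* of children, or $K_0$ groups if its depth is $0$. Group $\kappa$ consists of $r$ new registers $\alpha\kappa1,\dots,\alpha\kappa r$, placed $h+2$ levels above $\alpha$.

**Selectors.** For each group $(\alpha,\kappa)$ and each $z\in\mathbb F_2^r$, the *selector* $(\alpha,\kappa,z)$ is a path of single nodes $v_1,\dots,v_{h+1}$. The node $v_j$ lies $j$ levels above $\alpha$. Join $v_1$ to the rail $(\alpha,|z|)$, and join $v_{h+1}$ to the $r$ rails $(\alpha\kappa i,z_i)$.

**Escorts.** Each rail of depth less than $d$ starts a chain of successively joined bags $B_1,\dots,B_{h+1}$, with $B_j$ lying $j$ levels above the rail. Join $B_j$ to the node $v_j$ of every selector that starts at this rail. These last edges stay within one level, so they can infect a selector only with a delay.

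**Tails.** Each rail of depth $d$ starts a chain of $\tau$ further bags on successive levels. The observation time $t_0$ is the common level of their last bags.

The *core* is the set of all nodes outside the tails. We use two choices of parameters, with $p=\lambda/6$.

* For Theorem 1, take $K=\lceil8p^{-2}\ln(16r/p)\rceil$ and $K_0=KL$. Let $d$ be the largest integer with $(Kr)^d\le2^L/L^5$. Since $K=O(\log r)$, we can fix $r$ so that $\log r/\log(Kr)>1-\varepsilon/2$.
* For Theorem 2, take $r=k+1$, $d=1$ and $K_0=L^{r+1}$.

The routing bags contain $O(wa2^{L-a})=o(2^L)$ nodes. With the first choice there are $O(L^2(Kr)^d)$ registers, each accounting for $O(L^2)$ nodes, for a total of $O(2^L/L)$. With the second choice this total is polynomial in $L$. In both cases $N=(1+o(1))2^L$ and $t_0=O(L)$. The maximum degree is $O(2^a+aw+K_0)$, as the theorems require.

Put $n=r^d$. With the first choice and large $L$,

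$$n\ge\Big(\frac{2^L}{KrL^5}\Big)^{1-\varepsilon/2}>N^{1-\varepsilon}.\tag{3}$$

### B. Symmetries

Assign a bit $g(\alpha)$ to each register so that

$$g(\alpha)=\sum_{i=1}^rg(\alpha\kappa i)\pmod 2\quad\text{for every group }(\alpha,\kappa),\tag{4}$$

and let $\delta=(g(1),\dots,g(L))$. Define a map $\varphi_g$ as follows:

* It sends $x$ to $x+\delta$, and $(J,y)$ to $(J,y+\delta_J)$.
* It sends the rail $(\alpha,y)$, together with its escort or tail, to $(\alpha,y+g(\alpha))$.
* It sends the selector $(\alpha,\kappa,z)$ to $(\alpha,\kappa,z')$, where $z'_i=z_i+g(\alpha\kappa i)$.

Nodes keep their numbers within bags. By (4) all joins are preserved, so $\varphi_g$ is an automorphism. It preserves the core, and it fixes every node in the tails of a register with $g=0$.

A register of depth $d$ has a name $\ell\kappa_1i_1\cdots\kappa_di_d$. We say that its tails belong to the *sector* $(i_1,\dots,i_d)$. There are $n$ sectors.

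**Lemma 1.** *For each $\delta\in\mathbb F_2^L$ there are core-preserving automorphisms $\varphi_\xi$, indexed by $\xi\in\mathbb F_2^n$, with $\varphi_\xi x=x+|\xi|\delta$ for all $x\in C$. The map $\varphi_\xi$ preserves each sector $u$. Its action there depends only on $\xi_u$, and is the identity if $\xi_u=0$.*

*Proof.* Let $g(\ell\kappa_1i_1\cdots\kappa_ji_j)$ be $\delta_\ell$ times the sum of $\xi_u$ over the sectors $u$ that begin with $(i_1,\dots,i_j)$. This satisfies (4), and $\varphi_g$ has the stated properties. ∎

### C. Course of the epidemic

From now on we condition on $i_0=x\in C$. This discards an event of probability $o(1)$.

Let $\mathcal R$ be the following event: for every bag $B$ and any two distinct nodes $u,v$ joined to it, some $b\in B$ has $\omega_{ub}=\omega_{bv}=1$. For large $L$,

$$P(\mathcal R^c)\le N^3(1-\lambda^2)^w\le1/N.\tag{5}$$

On $\mathcal R$ we have the following propagation rule.

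> **(P)** If a node joined to a bag $B$ has been infected by time $t$, then some node of $B$ has been infected by time $t+1$, and every node joined to $B$ by time $t+2$.

Let $\Omega$ be the set of snapshots in which the whole core is in state $R$ if $\mu>0$, or in state $I$ if $\mu=0$.

**Lemma 2.** *$P(\Omega\mid i_0=x)=1-o(1)$, and this probability is the same for all $x\in C$.*

*Proof.* Consider walks through joined elements that start at $x$ and never step between two single nodes. By (P) and induction, the element reached after $j$ steps contains a node infected by time $j$.

Any candidate $x'$ is reached in at most $4L$ steps, by way of $(\{1\},x_1)$, the candidate $(x_1,x_2',\dots,x_L')$, and $(\{L\},x'_L)$. Hence every routing bag is reached in at most $5L$ steps. Using the escorts, each further depth costs $h+3$ steps. Every core element is thus reached within $(h+8)L$ steps.

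Each bag is joined to another bag, so by (P) all its nodes have been infected two steps later. If $\mu>0$, all infectious periods are at most $m$, except with probability at most $Ne^{-2L}$. Since $t_0\ge\tau$, the first claim follows. The second follows from Lemma 1. ∎

Every edge changes the level by at most one, so no node is infected at a time smaller than its level. Call a node *punctual* if its infection time equals its level. A node $v$ of level $j\ge1$ is punctual exactly when $\omega_{uv}=1$ for some punctual neighbour $u$ of level $j-1$.

Call an element *lit* if it contains a punctual node. Call a selector *open* if $\omega_{v_jv_{j+1}}=1$ for $j=1,\dots,h$. Selectors are open independently with probability $\lambda^h$. Define sets $\Lambda(\alpha)\subseteq\mathbb F_2$ by

$$\Lambda(\ell)=\{x_\ell\},\qquad \Lambda(\alpha\kappa i)=\{z_i:\ (\alpha,\kappa,z)\text{ is open and }|z|\in\Lambda(\alpha)\}.\tag{6}$$

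**Lemma 3.** *On $\mathcal R$, the rail $(\alpha,y)$ is lit exactly when $y\in\Lambda(\alpha)$. At depth $d$, this happens exactly when the last bag of its tail contains an infected node at time $t_0$.*

*Proof.* By (P), a bag is lit exactly when it is joined to a lit element one level below. Hence $(J,y)$ is lit exactly when $y=x_J$.

A lit rail has a punctual neighbour one level below it. By (P), the first node of each of its selectors is then punctual. The only lower neighbour of $v_1$ is its rail, and the only lower neighbour of $v_{j+1}$ is $v_j$. So $v_{h+1}$ is punctual exactly when the selector is open and its rail is lit. This gives (6).

Finally, a node of level $t_0$ is infected at time $t_0$ exactly when it is punctual. ∎

## IV. Performance of inference algorithms

### A. Exact recovery

We prove Theorem 1(1). The algorithm computes estimates $\hat\Lambda(\alpha)$, starting at depth $d$. There, $\hat\Lambda(\alpha)$ is the set of $y$ for which the tail of $(\alpha,y)$ has an infected node in its last bag.

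At smaller depths, group $\kappa$ *votes for* $y$ if all the sets $\hat\Lambda(\alpha\kappa i)$ are singletons $\{z_i\}$ and $|z|=y$. We put $y$ in $\hat\Lambda(\alpha)$ if at least a fraction $p/2$ of the groups vote for it. The output is the word whose bits are given by $\hat\Lambda(1),\dots,\hat\Lambda(L)$. This takes time $O(N)$.

By (5) and Lemma 3, it suffices to analyse the algorithm when it receives the sets (6) at depth $d$. Put $\eta=p/(8r)$. We show by induction from depth $d$ that, given any value of $\Lambda(\alpha)$,

$$P\big(\hat\Lambda(\alpha)\ne\Lambda(\alpha)\big)\le\eta.\tag{7}$$

Given $\Lambda(\alpha)$, the groups vote independently. In one group, some child is estimated wrongly with probability at most $r\eta=p/8$.

Suppose $y\in\Lambda(\alpha)$. The probability that exactly one selector of the group is open, and that it has parity $y$, is

$$2^{r-1}\lambda^h(1-\lambda^h)^{2^r-1}\ge\frac{\lambda}{2e}\ge p.\tag{8}$$

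If this happens and the children are estimated correctly, the group votes for $y$. The vote therefore has probability at least $7p/8$.

Suppose $y\notin\Lambda(\alpha)$. If the true sets of the children are singletons $\{z_i\}$, then (6) forces $|z|\in\Lambda(\alpha)$. A vote for $y$ thus requires a wrong estimate, and has probability at most $p/8$.

Both bounds are at distance more than $p/4$ from the threshold $p/2$. By Hoeffding's inequality, each of the two values of $y$ is misjudged with probability at most $e^{-Kp^2/8}\le\eta/2$. This proves (7).

At depth $0$ there are $KL$ groups, so the same calculation gives error at most $2(\eta/2)^L$. A union bound over the $L$ bits completes the proof. ∎

### B. Failure of energies of finite order

Fix distinct candidates $x,x'$, and apply Lemma 1 with $\delta=x+x'$. A set $Z$ of fewer than $n$ tail nodes misses some sector $u$. Taking $\xi$ to be the unit vector at $u$ gives an automorphism $\varphi$ such that

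$$\varphi x=x',\qquad \varphi\text{ preserves the core},\qquad \varphi\text{ fixes }Z\text{ pointwise}.\tag{9}$$

*Proof of Theorem 1(2).* Let $Z$ be the part of $U$ in the tails. It has fewer than $n$ nodes, by (3). The map (9) carries the epidemic started at $x$ to the one started at $x'$. It preserves $\Omega$ and $q_Z$. On $\Omega$ the other coordinates of $q_U$ are deterministic. ∎

*Proof of Theorem 1(3).* Let the order be $k<n$, and let $q\in\Omega$. Group the terms of (1) by their tail part $Z$, and choose $\varphi$ as in (9) for each $Z$. All core nodes have the same state, so invariance gives

$$f_{Z\cup W}(x,q_{Z\cup W})=f_{Z\cup\varphi W}(x',q_{Z\cup\varphi W})\tag{10}$$

for every subset $W$ of the core. The map $\varphi$ permutes the subsets of the core of each size. Summing over $W$ and then over $Z$ gives $E(x,q)=E(x',q)$.

On $\Omega$, an origin in $C$ therefore has mean rank at least $(2^L-1)/2$. Lemma 2 finishes the proof. ∎

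For part 4 we use a result of Aspnes, Beigel, Furst and Rudich [16]. Let $F$ be a real polynomial of degree $k<n$ with no zeros on $\{0,1\}^n$. Then its sign differs from $(-1)^{|\xi|}$ at no fewer than $\sum_{j\le(n-k-1)/2}\binom nj$ points. Since every binomial coefficient is at most $2^n/\sqrt n$, it follows that

$$2^{-n}\sum_\xi(-1)^{|\xi|}\operatorname{sgn}F(\xi)\le\frac{k+1}{\sqrt n}.\tag{11}$$

This bound also holds when $F$ has zeros, with $\operatorname{sgn}0=0$. To see this, average it over $F+c$ and $F-c$ for a small $c>0$.

*Proof of Theorem 1(4).* Draw $q$ from the epidemic started at $x$, conditioned on $\Omega$. Draw $\xi$ uniformly and independently. Given $\xi$, the snapshot $\varphi_\xi q$ has the law of the epidemic started at $x+|\xi|\delta$, conditioned on $\Omega$.

For fixed $q$, the state of each node in $\varphi_\xi q$ depends on at most one coordinate of $\xi$. Therefore

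$$F(\xi)=E(x',\varphi_\xi q)-E(x,\varphi_\xi q)$$

has degree at most the order $k$ of the energy. The true origin precedes the other member of $\{x,x'\}$ with probability $\frac12\big(1+(-1)^{|\xi|}\operatorname{sgn}F(\xi)\big)$. By (11),

$$P(x'\text{ precedes }x\mid i_0=x,\Omega)+P(x\text{ precedes }x'\mid i_0=x',\Omega)\ge1-\frac{k+1}{\sqrt n}.$$

By (3), the right side is $1-o(1)$ when $k\le N^{1/2-\varepsilon}$. Sum over all pairs of candidates and apply Lemma 2. ∎

The distance and Jordan centralities used as benchmarks in [3] also tie on $C$ when $q\in\Omega$. All candidates have the same multiset of distances to the core, by Lemma 1 and because the tails give no shortcuts. Moreover, every candidate reaches every node of every depth-$d$ rail by a path of increasing levels. Its distance to a given tail node of the infected subgraph is therefore independent of the candidate.

### C. The gain from one more order

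We prove Theorem 2. Here $d=1$ and $n=r=k+1$, so the proof of Theorem 1(3) gives the failure at order $k$. It remains to show that, with probability $1-o(1)$, the origin $x$ is the unique minimizer of $E_r$ on $C$.

Call a set of $r$ tail nodes *special* if it has one node in the tails of each register of a single group $(\ell,\kappa)$. Let $Z$ be any other set of at most $r$ tail nodes. In every group, $Z$ misses the tails of some register. Put $g=x_\ell+x'_\ell$ on each root $\ell$ and on one such register in each of its groups, and put $g=0$ elsewhere. Then $\varphi_g$ satisfies (9). By (10), only special sets contribute to $E_r(x',q)-E_r(x,q)$. All terms for the true origin $x$ are almost surely finite, so this difference is well defined.

Let $U$ be a special set in the group $(\ell,\kappa)$. By the same symmetries, the law of $q_U$ depends on the origin in $C$ only through its bit $\ell$. The laws on proper subsets of $U$ do not depend on the origin in $C$ at all. Write $P_U$ for the law under $x$, and $P'_U$ for the law when bit $\ell$ is flipped. Then

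$$E_r(x',q)-E_r(x,q)=(2w\tau)^r\sum_{\ell:\,x'_\ell\ne x_\ell}\ \sum_{\kappa=1}^{K_0}Y_{\ell\kappa},\qquad Y_{\ell\kappa}=\Big\langle\log\frac{P_U(q_U)}{P'_U(q_U)}\Big\rangle,\tag{12}$$

where $\langle\cdot\rangle$ is the average over the $(2w\tau)^r$ special sets of the group.

We next describe the tails on $\mathcal R$. The escort of the lit rail $(\ell,x_\ell)$ infects the last node of each of its selectors at most one step late, by (P). Since $r\ge2$, every rail of depth one is joined to such a selector. By (P) and Lemma 3, a node in the tail of $(\alpha,y)$ is therefore punctual if $y\in\Lambda(\alpha)$, and exactly one step late otherwise.

Let $\tilde q$ be the tail states computed from this rule and the infectious periods, whether or not $\mathcal R$ holds. Then $\tilde q$ is independent of $\mathcal R$, and its parts in different groups are independent. Let $\tilde P_U$ be the law of $\tilde q_U$, and let $\tilde Y_{\ell\kappa}$ be $Y_{\ell\kappa}$ evaluated at $\tilde q$. By (5), $P_U\ge(1-1/N)\tilde P_U$. Convexity gives

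$$\mathbb E\,e^{-\tilde Y_{\ell\kappa}/2}\le\frac{\big\langle\sum_\sigma\sqrt{\tilde P_U(\sigma)P'_U(\sigma)}\big\rangle}{\sqrt{1-1/N}}\le\frac{1-\frac12\big\langle d_{\rm TV}(\tilde P_U,P'_U)^2\big\rangle}{\sqrt{1-1/N}}.\tag{13}$$

A fraction $\tau^{-r}$ of the special sets lie entirely in last bags. Consider one whose rails have the values $z_1,\dots,z_r$, and let $\bar z$ be the complementary word. In $\tilde q$, all its nodes are susceptible exactly when no selector of parity $x_\ell$ other than $\bar z$ is open. This has probability

$$(1-\lambda^h)^{2^{r-1}-1}\ \text{ if }|\bar z|=x_\ell,\qquad(1-\lambda^h)^{2^{r-1}}\ \text{ otherwise}.$$

Flipping $x_\ell$ exchanges these two values. Together with (5), this bounds $d_{\rm TV}(\tilde P_U,P'_U)$ below by a positive constant for these sets.

Hence (13) is at most $1-cL^{-r}$ for some $c>0$. By independence and Markov's inequality,

$$P\Big(\sum_\kappa\tilde Y_{\ell\kappa}\le0\Big)\le(1-cL^{-r})^{L^{r+1}}\le e^{-cL}.$$

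With probability $1-o(1)$, the event $\mathcal R$ holds and all $L$ sums are positive. Then (12) is positive for every candidate $x'\ne x$. The rank is at most $N-2^L=o(N)$. ∎

## V. Conclusion

On general graphs, adding correlations cannot repair the product approximation of the likelihood. On the networks of Theorem 1, every invariant expansion truncated at order $N^{1-\varepsilon}$ is asymptotically no better than a random guess, although the origin can be found exactly in linear time. Exact marginals do not help.

The successful algorithm is itself a message-passing scheme, which runs from the observations back towards the origin. Our bounds therefore do not extend to methods that process the snapshot through repeated nonlinear steps, such as [4,6]. They also say nothing about typical random networks.

Two questions remain open. We do not know whether the exponent $1/2$ for non-invariant energies can be raised, or whether bounded degrees suffice when $\mu>0$.

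## Appendix: Bounded degrees without recovery

We prove Theorem 3.

**Sparse joins.** Put $\gamma=1/\lceil8/\lambda\rceil$ and $w=4L/\gamma$. Fix a $D$-regular bipartite graph $H$ with $w$ nodes on each side and second singular value at most $\gamma D/2$. For a large even constant $D$, such graphs exist for all large $w$: take the bipartite double cover of a random regular graph [17].

Tanner's bound [18] shows that any $u\le\gamma w$ nodes on one side have at least $u/(\gamma^2/4+\gamma)\ge4u/\lambda$ neighbours. The expander mixing lemma [17] shows that two sets of size $\gamma w$ on opposite sides span at least $D\gamma^2w/2$ edges.

**Construction.** We modify the network of Theorem 1 as follows.

* Two bags are joined by a copy of $H$, with the lower bag on the left. There are no escorts, and $a=0$.
* Each candidate becomes a *stem*: a chain of $L^3$ bags ending at level $0$. Its last bag is joined to $(\{1,\dots,L\},x)$.
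* Each selector becomes two chains of $L^2$ bags. A path of $h$ edges links node 1 of the last bag of the first chain to node 1 of the first bag of the second. The two outer bags are joined to rails as $v_1$ and $v_{h+1}$ were.
* Each rail of depth $0$ feeds its $K_0$ groups through a binary tree of bags. There is one leaf for each group, and all leaves have the same depth.
* We use $p=c_0^2\lambda/12$, where $c_0=\prod_{j\ge0}(1-e^{-2^{j-1}})>0$, and define $K,K_0,r,d$ as before.
* We take $t_0=\tau=AL^3$ for a large integer constant $A$.

Levels are assigned so that every edge joins consecutive levels. Degrees are bounded. The stems contain $2^LL^3w$ nodes and the rest contains $O(2^LL)$. Thus (3) still holds.

**Ties.** The core has diameter $O(L^3)$, with a constant independent of $A$. The infection time of a node is at most a sum of independent geometric variables along a shortest path. For large $A$, a Chernoff bound and a union bound show that an origin in a stem infects the whole core by time $t_0$, with probability $1-o(1)$.

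The automorphisms of Lemma 1 now permute the stems. By (10), every invariant energy of order less than $n$ ties the origin with the corresponding node of each other stem. There are $2^L=\Theta(N/\log^4N)$ stems.

**Propagation.** Consider infection that advances one level in every time step. Call a bag *strong* if at least $\gamma w$ of its nodes are reached in this way, and *empty* if none is.

Suppose $u\le\gamma w$ nodes of a bag are reached. Their neighbours in a joined bag above are reached independently, each with probability at least $\lambda$. At least $2u$ of them are reached, except with probability $e^{-u/2}$. This has three consequences.

* (a) A bag joined above a strong bag is strong, except with probability $e^{-2L}$.
* (b) Along a chain, a nonempty set produces a strong bag within $\lceil\log_2w\rceil$ steps, with probability at least $c_0$.
* (c) The last bag of a chain of $L^2$ bags is empty or strong with probability $1-o(1)$, whatever the initial set. This follows by applying (b) repeatedly, and then (a).

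The same statements hold for paths traced backwards, since the transpose of $H$ has the same singular values.

With probability $1-o(1)$, the origin lies in a stem $x$ at level at most $-L^2$. The *front* is the set of infected nodes of highest level, and is never empty. Repeated use of (b) shows that, with probability $1-o(1)$, it first has $\gamma w$ or more nodes at a time $T\le L^2$. It is then still inside the stem.

Let $\theta$ be $T$ minus the level of that front, so that $0\le\theta\le L^3+L^2$. Call a node at a higher level punctual if it is infected at time $\theta$ plus its level. By the Markov property, the attempts that decide punctuality are independent Bernoulli($\lambda$) variables. From now on, "strong" and "empty" refer to punctual nodes.

By (a) and a union bound, with probability $1-o(1)$ all leaves of the binary tree of each rail $(\ell,x_\ell)$ are strong. The leaves for the opposite rail are empty.

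**Selectors.** Say that a selector *fires* if its last bag is strong. Given the punctual sets of the bags that feed them, selectors fire independently, each with probability at most $\lambda^h$.

Suppose the feeding bag is strong. Apply (a) and (b) backwards in the first chain. With probability at least $c_0-o(1)$, at least $\gamma w$ nodes of its first bag lead to the linking path by successful attempts. This set has at least $D\gamma^2w/2$ edges to the punctual nodes of the feeding bag, and one of these succeeds with probability $1-o(1)$. The linking path is crossed with probability $\lambda^h$. The second chain then ends in a strong bag with probability at least $c_0-o(1)$.

The selector thus fires with probability at least $c_0^2\lambda^h/2$. As in (8), if the feeding bag of parity $y$ is strong, then with probability at least $p$ exactly one selector of the group fires and it has parity $y$.

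**Recovery of the stem.** For large $A$, level $t_0-\theta$ lies in the tails. Suppose first that $\theta$ is known, and run the algorithm of Section IV A on the bags at this level.

Call a register *regular* if each of its rails is empty or strong, and let $\Lambda(\alpha)$ be the set of its strong rails. We claim (7), conditionally on any regular pair of punctual sets. At depth $d$ this follows from (a).

At smaller depths the groups evolve independently. By (a) and (c), in any one group the following holds with probability $1-o(1)$: the children are regular, and $\Lambda(\alpha\kappa i)$ consists of the $z_i$ of the selectors that fire. The two vote probabilities are therefore at least $7p/8-o(1)$ and at most $p/8+o(1)$. Both remain at distance at least $p/4$ from the threshold, so the same Hoeffding bound proves the claim.

At depth $0$ we condition on the leaves of the binary trees and again obtain error at most $2(\eta/2)^L$. The algorithm thus finds $x$ with probability $1-o(1)$.

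Whenever it succeeds, some node of level $t_0-\theta$ is infected, and no higher node can be. The algorithm can therefore read the highest infected level, without knowing $\theta$. It outputs the $L^3w=O(\log^4N)$ nodes of stem $x$. ∎
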